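# Function Learning with Malicious Noise

Claude

*Autonomous unpublished manuscript*

If the labels of a training sample are maliciously perturbed by up to $\eta$, a function that approximately interpolates them can be $2\eta$ away from the target. We ask what other algorithms can achieve, and at what cost. We first characterize the classes that are learnable at a given noise level and accuracy, using a two-parameter extension of the fat-shattering function. We then consider classes of fat-shattering dimension $d$ at scale $\gamma$, and bound the number of examples needed to come within $\alpha$ of the target outside a set of measure $\epsilon$. Up to logarithmic factors, the worst-case number is infinite for $\alpha<\eta+\gamma$, is $d/\epsilon^2$ from there up to $\eta+2\gamma$, lies between $d/\epsilon^{3/2}$ and $(d/\epsilon)^{7/4}$ from there up to $2\eta+\gamma$, and is $d/\epsilon$ beyond. The factor 2 can therefore be removed, but in general only at a polynomial price.

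## 1. Introduction

Anthony and Bartlett [4] proved that all approximate interpolants from a class $\mathscr H$ of $[0,1]$-valued functions generalize precisely when $\mathscr H$ has finite fat-shattering function. They applied this to *malicious noise*, under which the labels are arbitrary numbers within $\eta$ of the target values. Any member of $\mathscr H$ that fits enough such labels to within $\eta$ is, on most of the domain, little more than $2\eta$ from the target.

No algorithm that returns a member of $\mathscr H$ can guarantee better, as two constant functions at distance $2\eta$ show. For unrestricted algorithms, however, this example rules out only accuracies below $\eta$. This paper concerns the accuracies that can be attained and the number of examples they require.

**Definition.** Let $\mathscr H$ be a set of functions from $X$ to $[0,1]$. Points $x_1,\dots,x_m$ are drawn independently from a distribution $P$ on $X$. An *adversary*, who knows $P$, the target $t\in\mathscr H$ and all the points, chooses labels with $|y_i-t(x_i)|\le\eta$. A *learner* sees the pairs $(x_i,y_i)$ and returns a function $f:X\to\mathbb R$. Either may randomize. We write $m_{\mathscr H}(\eta,\alpha,\epsilon)$ for the least $m$ such that some learner has
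$$\mathbb E\,P\{x:|f(x)-t(x)|>\alpha\}\le\epsilon$$
for every $P$, every $t$ and every adversary. We call the left side the *expected error*. If $m_{\mathscr H}(\eta,\alpha,\epsilon)$ is finite for all $\epsilon>0$, then $\mathscr H$ is *$(\eta,\alpha)$-learnable*.

We take $X$ to be countable, to avoid questions of measurability. A learner may discard examples, so its optimal expected error does not increase with $m$.

Learning from exact labels was characterized by Attias, Hanneke, Kalavasis, Karbasi and Velegkas [5], and learning with random noise by Bartlett, Long and Williamson [6]. The exact scales that govern agnostic learning and uniform convergence were found by Long [14] and by Aiyer, Mansour, Moran, Shao and Waknine [1]. Alon, Hanneke, Moran and Waknine [3] obtained the optimal rate of uniform convergence at that scale. These results on scales concern expected losses, and they do not determine how closely the target can be recovered pointwise from corrupted labels.

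For finite $\mathscr H$, a theorem of Joshi, Li, Bhandari, Kasiviswanathan, Ma and Srebro [10] gives accuracy $\eta$ from about $(\log|\mathscr H|)/\epsilon$ examples, provided that each label is chosen before the later points are drawn. Blanc and Valiant [7] showed that an adversary who sees the whole sample costs at most a polynomial increase in sample length. Together, these results already give accuracy close to $\eta$ for finite classes at some polynomial cost. A polynomial increase is known to be necessary for certain testing and estimation problems [7, 8]. We show that it is also necessary here, even for a class of pseudo-dimension one, and we locate the accuracies at which it occurs.

Section 2 states the results. The algorithms are in Section 3 and the adversaries in Section 4. Section 5 collects the bounds and describes what remains open.

## 2. Definitions and the main results

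**Definition.** Let $\eta\ge0$ and $\alpha>0$. A sequence $(x_1,\dots,x_d)$, in which repetitions are allowed, is *$(\eta,\alpha)$-shattered* by $\mathscr H$ if there is an $\mathbf r\in\mathbb R^d$ with the following property. For every $\mathbf b\in\{0,1\}^d$ there are $h,h'\in\mathscr H$ such that, for all $i$,
$$|h(x_i)-h'(x_i)|\le2\eta,\qquad h(x_i)\ge r_i+\alpha\ \text{ if }b_i=1,\qquad h'(x_i)\le r_i-\alpha\ \text{ if }b_i=0 .$$
The supremum of the lengths of such sequences is $\mathrm{fat}_{\mathscr H}(\eta,\alpha)$.

Thus the work of shattering may be shared between two functions that the noise can make indistinguishable. The usual fat-shattering function of Kearns and Schapire [11] is $\mathrm{fat}_{\mathscr H}(\gamma)=\mathrm{fat}_{\mathscr H}(0,\gamma)$.

**Theorem 2.1.** *For any set $\mathscr H$ of functions from $X$ to $[0,1]$ and any $\eta,\alpha>0$, the following are equivalent.*

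(1) *$\mathscr H$ is $(\eta',\alpha')$-learnable whenever $0\le\eta'<\eta$ and $\alpha'>\alpha$.*

(2) *$\mathrm{fat}_{\mathscr H}(\eta',\alpha')$ is finite whenever $0\le\eta'<\eta$ and $\alpha'>\alpha$.*

Our principal result concerns sample length. Implied constants may depend on $\eta$, $\gamma$ and $\alpha$, and a tilde hides powers of the logarithms of $d$, $m$ and $1/\epsilon$.

**Theorem 2.2.** *Suppose that $0<\gamma<\eta$, $2\eta+\gamma<1/2$ and $0<\alpha<1/2$. Let $M(d,\epsilon)$ be the supremum of $m_{\mathscr H}(\eta,\alpha,\epsilon)$ over all classes with $\mathrm{fat}_{\mathscr H}(\gamma)\le d$. The following hold for all $d\ge1$ and all $\epsilon$ below an absolute constant.*

(1) *If $\alpha<\eta+\gamma$, then $M(d,\epsilon)=\infty$.*

(2) *If $\eta+\gamma<\alpha<\eta+2\gamma$, then $M(d,\epsilon)=\tilde\Theta(d/\epsilon^2)$.*

(3) *If $\eta+2\gamma<\alpha<2\eta+\gamma$, then $M(d,\epsilon)=\Omega(d/\epsilon^{3/2})$ and $M(d,\epsilon)=\tilde O\big((d/\epsilon)^{7/4}\big)$.*

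(4) *If $\alpha>2\eta+\gamma$, then $M(d,\epsilon)=\tilde\Theta(d/\epsilon)$.*

We do not determine the exponent of $1/\epsilon$ in (3). The bounds do show that it differs from both of its neighbours, so all three thresholds are sharp.

The two slow rates have different causes. Call an adversary *sequential* if it chooses each $y_i$ before $x_{i+1}$ is drawn.

**Theorem 2.3.** *In the setting of Theorem 2.2, if only sequential adversaries are allowed, then $M(d,\epsilon)=\tilde\Theta(d/\epsilon)$ for all $\alpha>\eta+\gamma$. If instead the adversary is unrestricted but the learner is told $P$, then $M(d,\epsilon)=\tilde\Theta(d/\epsilon)$ for $\alpha>\eta+2\gamma$, while part (2) of Theorem 2.2 is unchanged.*

## 3. The upper bounds

Fix a small $\tau>0$ with $1/\tau$ an integer, and let $R=\{\tau,2\tau,\dots,1\}$. Implied constants may depend on $\tau$, and $d\ge1$ throughout.

Two $\{-1,0,1\}$-valued functions *clash* at $x$ if their product there is $-1$. For $h:X\to[0,1]$ and $a>0$, let $[h]_{r,a}$ equal $1$ where $h\ge r+a$, equal $-1$ where $h\le r-a$, and equal $0$ elsewhere. We *combine* $\pm1$-valued functions $F_r$ $(r\in R)$ by forming $f=\tau\,|\{r:F_r=1\}|$. Counting thresholds shows that
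$$\text{if no }F_r\text{ clashes with }[h]_{r,a}\text{ at }x,\text{ then }|f(x)-h(x)|\le a+\tau. \tag{3.1}$$

We need three standard tools. The first is a form of the compression bound of Littlestone and Warmuth [13]. We write $\hat P$ for the empirical distribution of the sample.

**Lemma 3.1.** *Suppose that each nonempty string $\sigma$ over an alphabet of size $A$ is assigned a set $E_\sigma\subseteq X$. This set may depend on at most $|\sigma|$ of the $m$ sample points, in positions determined by $\sigma$. Then*
$$Z=\sup_\sigma\Big(\tfrac12mP(E_\sigma)-m\hat P(E_\sigma)-|\sigma|\ln(4A)\Big)$$
*satisfies $\mathbb E\,e^Z\le1$. In particular, $Z\le\ln m$ with probability at least $1-1/m$, and every random string $\sigma$, however it depends on the sample, satisfies*
$$\mathbb E\,P(E_\sigma)\le2\,\mathbb E\,\hat P(E_\sigma)+\frac{2\ln(4A)}m\,\mathbb E|\sigma| .$$

**Proof.** Fix $\sigma$ and condition on the points that $E_\sigma$ depends on. Each other point satisfies $\mathbb E\exp(-1_{E_\sigma}(x_i))\le\exp(-P(E_\sigma)/2)$. Hence
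$$\mathbb E\exp\big(\tfrac12mP(E_\sigma)-m\hat P(E_\sigma)\big)\le e^{|\sigma|/2}\le2^{|\sigma|}.$$
Multiply by $(4A)^{-|\sigma|}$ and sum over $\sigma$. The two consequences follow from Markov's and Jensen's inequalities. □

**Lemma 3.2.** *From any nonempty family of subsets of an $n$-element set, one can choose $K$ members, with repetition allowed, so that no member of the family has more than $n/K$ elements outside their union.*

**Proof.** Repeatedly choose a member with the most uncovered elements. The gains do not increase and their sum is at most $n$, so the $K$th gain is at most $n/K$. □

Say that a function has *cost* $\ell$ if a rule fixed in advance recovers it from a string of at most $\ell$ bits, separators and sample positions, together with the sample points in those positions. Lemma 3.1 applies to such strings with $A=m+3$.

The VC-dimension of a class of $\{-1,0,1\}$-valued functions is the largest size of a set on which it realizes every $\pm1$ pattern. Alon, Hanneke, Holzman and Moran [2] proved that such a class of VC-dimension $d$ has a sample compression scheme of size $\tilde O(d\log m)$, where $0$ is read as 'undefined'. In our terms their theorem is as follows.

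**Lemma 3.3 ([2]).** *Let $\mathscr C$ be a class of $\{-1,0,1\}$-valued functions of VC-dimension at most $d$. There is a decoding rule under which, for every sample and every $c\in\mathscr C$, some $\pm1$-valued function of cost $\tilde O(d)$ clashes with $c$ at no sample point.*

These tools give the sufficiency half of Theorem 2.1.

**Theorem 3.4.** *If $\mathrm{fat}_{\mathscr H}(\eta,\alpha)\le d$, then $m_{\mathscr H}(\eta,\alpha+\tau,\epsilon)=\tilde O(d/\epsilon^3)$.*

**Proof.** Fix $r\in R$. For $h,h'\in\mathscr H$, define $c_{h,h'}$ to be $0$ wherever $|h-h'|>2\eta$. Elsewhere let it be $1$ if $h\ge r+\alpha$, be $-1$ if $h'\le r-\alpha$, and be $0$ if neither holds. The two cases cannot both occur at a point $x$, since then $(x,\dots,x)$ would be $(\eta,\alpha)$-shattered for every length. The class of all $c_{h,h'}$ has VC-dimension at most $d$.

Let $V$ consist of the members of $\mathscr H$ that are within $\eta$ of every label. Then $t\in V$, and any two members of $V$ are within $2\eta$ on the sample. Apply Lemma 3.2 to the sets $\{i:h(x_i)\ge r+\alpha\}$, $h\in V$, to obtain $h_1,\dots,h_K$. Apply it to the sets $\{i:h(x_i)\le r-\alpha\}$ to obtain $h'_1,\dots,h'_K$. Let $D_{ab}$ be the function that Lemma 3.3 provides for $c_{h_a,h'_b}$, and put
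$$F_r=\max_a\min_bD_{ab}.$$

If $h_a(x_i)\ge r+\alpha$ for some $a$, then $D_{ab}(x_i)=1$ for all $b$, so $F_r(x_i)=1$. If $h'_b(x_i)\le r-\alpha$ for some $b$, then $D_{ab}(x_i)=-1$ for all $a$, so $F_r(x_i)=-1$. Thus $F_r$ clashes with $[t]_{r,\alpha}$ at no more than $2m/K$ sample points, and its cost is $\tilde O(K^2d)$.

By Lemma 3.1, the set where they clash has expected measure at most $4/K+\tilde O(K^2d/m)$. Take $K=\lceil8/(\tau\epsilon)\rceil$, combine the $F_r$, and use (3.1). □

For the rest of this section we assume that $\mathrm{fat}_{\mathscr H}(\gamma)\le d$, and we put $\beta=\gamma+\tau$. The next lemma uses partial functions to obtain a cover, as in [14, 1].

**Lemma 3.5.** *The unlabelled sample determines a set $\mathscr G$ of $[0,1]$-valued functions, each of cost $\tilde O(d)$, such that every $t\in\mathscr H$ is within $\beta$ of some $g^*\in\mathscr G$ at all sample points. Moreover, $\ln|\mathscr G|=\tilde O(d)$.*

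**Proof.** For each $r\in R$, the class $\{[h]_{r,\gamma}:h\in\mathscr H\}$ has VC-dimension at most $d$. Let $\mathscr G$ contain every function obtained by decoding, for each $r$, a string of the length allowed by Lemma 3.3, and combining the results. Then use (3.1). □

The second part of the next proof is a greedy construction similar to one used in multi-group learning [15].

**Theorem 3.6.** *We have $m_{\mathscr H}(\eta,\alpha,\epsilon)=\tilde O(d/\epsilon)$ if $\alpha>2\eta+\gamma$, and $m_{\mathscr H}(\eta,\alpha,\epsilon)=\tilde O(d/\epsilon^2)$ if $\alpha>\eta+\gamma$.*

**Proof.** Let $V$ consist of the members of $\mathscr G$ that are within $\eta+\beta$ of every label. Then $g^*\in V$, and every member of $V$ is within $2\eta+\beta$ of $t$ on the sample. By Lemma 3.1, returning any member gives accuracy $2\eta+\beta$ with expected error $\tilde O(d/m)$. For small $\tau$ this proves the first claim.

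For the second, fix $r\in R$ and put $a=\eta+\beta+\tau$. Apply Lemma 3.2 to the sets $\{i:g(x_i)\ge r+\eta\}$, $g\in V$. Let $F_r$ equal $1$ exactly where one of the $K$ chosen functions is at least $r+\eta$.

If $F_r(x_i)=1$, then $t(x_i)\ge r-\eta-\beta>r-a$. If $t(x_i)\ge r+a$, then $g^*(x_i)\ge r+\eta$. So $F_r$ clashes with $[t]_{r,a}$ at no more than $m/K$ sample points, and hence on a set of expected measure at most $2/K+\tilde O(Kd/m)$. Take $K=\lceil4/(\tau\epsilon)\rceil$ and combine. The accuracy is $\eta+\gamma+3\tau$. □

To improve on $1/\epsilon^2$, we isolate the problem at a single threshold.

**Definition.** The *clash game* is specified by a set $\mathscr F$ of $N$ functions from $X$ to $\{-1,0,1\}$ and an integer $n\ge3$. A sample $\mathbf x=(x_1,\dots,x_n)$ is drawn from $P$. Having seen it, the adversary chooses a set $V\subseteq\mathscr F$, no two members of which clash at a sample point, and a target $t\in V$. The learner sees $\mathbf x$ and $V$, returns $F:X\to\{-1,1\}$, and suffers the loss $P\{Ft=-1\}$. We write $L=\ln(Nn)$.

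**Lemma 3.7.** *In the clash game, some learner has expected loss $O(Ln^{-4/7})$ for every $P$ and every adversary.*

The idea is that a short list of members of $V$ excludes so much of $\mathscr F$ that the remaining candidates seldom clash. This is in the spirit of the container argument of Kleitman and Winston [12]. The remaining candidates cut $X$ into cells, only a few of which matter to the target, and we run the greedy construction separately in each cell. The resulting hypothesis has a long description, but we pay only for the cells that matter.

**Proof.** We may assume that $L\le n^{4/7}$. Put
$$s=\lfloor n/3\rfloor,\qquad p=Ln^{-3/7},\qquad k=\lceil10n^{3/7}\rceil,\qquad K=\lceil n^{4/7}/L\rceil ,$$
so that $Kp\le2n^{1/7}$.

Identify points that no member of $\mathscr F$ distinguishes. The learner then has finitely many pure strategies. By the minimax theorem, we may assume that $P$ and the adversary are drawn from a finitely supported distribution known to the learner. The learner begins by shuffling the sample, so the joint law of $(t,V,\mathbf x)$ is invariant under permutations of $\mathbf x$.

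*Conditional distributions.* Let $v$ be the conditional law of $t$ given $(\mathbf x,V)$. The learner draws a list $\theta$ of $k$ independent samples from $v$. Let $w_l$ be the conditional law of $t$ given $(\theta,x_1,\dots,x_l)$. Then $w_l$ is symmetric in $x_1,\dots,x_l$, and
$$w_l=\mathbb E[v\mid\theta,x_1,\dots,x_l].$$

The mutual informations $I(t;x_{l+1}\mid\theta,x_1,\dots,x_l)$ sum to at most $\ln N$. Fix $j$ with $s\le j<2s$ for which the term $l=j$ is at most $L/s$. Write
$$x=x_{j+1},\quad w=w_j,\quad w'=w_{j+1},\quad \Delta(g)=\big(\sqrt{w(g)}-\sqrt{w'(g)}\big)^2,\quad D=\sum_g\Delta(g).$$
Since $D$ is at most the Kullback–Leibler divergence of $w'$ from $w$, we have
$$\mathbb ED\le L/s,\qquad w\le2w'+2\Delta,\qquad w'\le2w+2\Delta. \tag{3.2}$$

Let $S_l(g)$ be the set of functions in $\mathscr F$ that clash with $g$ at one of $x_1,\dots,x_l$, and let $Y=\{g:g(x)\ne0\}$. Consider the at most $2N+1$ sets $S_j(g)$, $S_{j+1}(g)$ and $Y$. The probability that $\theta$ misses one whose $v$-measure exceeds $p$ is at most $3Ne^{-pk}\le n^{-9}$.

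For $l\in\{j,j+1\}$, let $\Omega_l$ be the event that the conditional probability of this failure, given $(\theta,x_1,\dots,x_l)$, is at most $p$. Markov's inequality gives $\Pr(\Omega_l)\ge1-n^{-8}$. If $w_l(g)>0$, then $\theta$ misses $S_l(g)$, because the target and the entries of $\theta$ always lie in $V$. Taking conditional expectations of $v$, we obtain
$$\text{on }\Omega_l:\quad w_l(S_l(g))\le2p\ \text{ whenever }w_l(g)>0; \tag{3.3}$$
$$\text{on }\Omega_{j+1}:\quad w'(Y)\le2p\ \text{ whenever }\theta\text{ misses }Y. \tag{3.4}$$

*The hypothesis.* The learner draws $h_1,\dots,h_K$ independently from $w$. We realize these as functions of $(\theta,x_1,\dots,x_j)$ and an independent random variable $U$, defined arbitrarily for impossible values of $\theta$. The value $F(z)$ is given by the first applicable rule.

(i) If some entry of $\theta$ is nonzero at $z$, take the value of the first such entry.

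(ii) If no $h_a(z)$ equals $-1$, take $1$. Otherwise, if no $h_a(z)$ equals $1$, take $-1$.

(iii) Otherwise $z$ belongs to the *cell* $Q=(a,b)$, where $a$ and $b$ are least with $h_a(z)=1$ and $h_b(z)=-1$. Let $n_Q$ be the number of the last $s$ sample points that lie in $Q$. Apply Lemma 3.2 on those points to the sets $\{g=1\}$, $g\in V$, to choose a list of $\lceil\sqrt{n_Q/L}\rceil$ members of $V$; the list is empty if $n_Q=0$. Take $1$ if some listed function equals $1$ at $z$, and $-1$ otherwise.

Among the last $s$ sample points, rule (i) never clashes with $t$, and rule (iii) does so at most $\sqrt{Ln_Q}$ times in $Q$.

Write $g\sim h$ if $h\in S_j(g)$. Call the cell $(a,b)$ *near* if $h_a\sim h_b$ and at least one of $t\sim h_a$, $t\sim h_b$ holds. Otherwise call it *far*. Let $\nu$ be the number of near cells. Let $E$ be the set of $z$ with $t(z)\ne0$ such that $F(z)\ne t(z)$ or $z$ lies in a far cell. The loss is at most $P(E)$.

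Condition on $P$, $U$ and $x_1,\dots,x_j$. The last $s$ points are still independent with law $P$. The set $E$ is now determined by $t$, $\theta$ and the lists of the near cells. With separators, these form a string over $N+1$ symbols of length at most $1+k+2\nu+\sum_{\text{near}}\sqrt{n_Q/L}$.

Let $\pi$ be the probability that rule (ii) applies at $x$ and clashes with $t$. Let $\pi'$ be the probability that $t(x)\ne0$ and $x$ lies in a far cell. By symmetry, these probabilities are unchanged if $x$ is replaced by any of the last $s$ points. Lemma 3.1 therefore gives
$$\mathbb E\,P(E)=O\Big(\pi+\pi'+\frac1n\Big(Lk+L\,\mathbb E\nu+\mathbb E\sum_{\text{near}}\sqrt{Ln_Q}\Big)\Big). \tag{3.5}$$

*The near cells.* Given $(\theta,x_1,\dots,x_j)$, the functions $t,h_1,\dots,h_K$ are independent with law $w$. By (3.3),
$$\mathbb E\nu\le K^2(8p^2+n^{-8})=O(n^{2/7}).$$

Given $(\theta,x_1,\dots,x_{j+1})$, they are still independent, with $t$ now having law $w'$. If $x$ lies in the cell $(a,b)$, then on $\Omega_j$ this cell is near with conditional probability at most
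$$w'\big(S_j(h_a)\cup S_j(h_b)\big)\le8p+2D.$$
By symmetry, $\mathbb E\sum_{\text{near}}n_Q\le s(8p+2L/s+n^{-8})=O(Ln^{4/7})$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_{\text{near}}\sqrt{Ln_Q}\le\Big(L\cdot\mathbb E\nu\cdot\mathbb E\sum_{\text{near}}n_Q\Big)^{1/2}=O(Ln^{3/7}).$$

*Rule (ii).* This rule clashes with $t$ at $x$ only if no $h_a$ takes the value $t(x)$ there. Fix a sign, and let $q$ and $q'$ be the $w$-measure and $w'$-measure of the functions with that sign at $x$. By (3.2), $q'(1-q)^K\le2/K+2D$. Hence
$$\pi\le4/K+4L/s=O(Ln^{-4/7}).$$

*The far cells.* Let $\Gamma\subseteq Y\times Y$ be the set of pairs that clash at $x$ and at none of $x_1,\dots,x_j$. Define the analogous set for each of the $j+1$ positions. These sets are disjoint and, by symmetry, have the same expected $(w'\times w')$-measure. So (3.3) gives
$$\mathbb E\,(w'\times w')(\Gamma)\le(2p+n^{-8})/(j+1)\le3p/s.$$

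Suppose that $t(x)\ne0$ and $x$ lies in a far cell $(a,b)$. At $x$, the functions $h_a$ and $h_b$ clash, and $t$ clashes with one of them. Since the cell is far, one of these two clashing pairs belongs to $\Gamma$. Also $\theta$ misses $Y$, since rule (i) did not apply.

Condition on $(\theta,x_1,\dots,x_{j+1})$, and assume that $\theta$ misses $Y$, that $\Omega_{j+1}$ holds and that $D\le p$. With $u=w'+\Delta$, (3.2) and (3.4) bound the conditional probability of the event defining $\pi'$ by
$$K(w'\times w)(\Gamma)+K^2w'(Y)\,(w\times w)(\Gamma)\le4(K+2pK^2)\,(u\times u)(\Gamma).$$
Moreover,
$$(u\times u)(\Gamma)\le(w'\times w')(\Gamma)+2w'(Y)D+D^2\le(w'\times w')(\Gamma)+5pD.$$
Since $\Pr(D>p)\le L/(sp)$, we conclude that
$$\pi'\le n^{-8}+\frac L{sp}+4(K+2pK^2)\,\frac{3p+5pL}s=O(Ln^{-4/7}).$$
Every term of (3.5) is thus $O(Ln^{-4/7})$. □

**Lemma 3.8.** *If the learner in the clash game is told $P$, it can achieve expected loss $O((L\ln n)/n)$.*

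**Proof.** For a string $\sigma$ over $\mathscr F$, let $E_\sigma$ be the set of points where two of its entries clash. By Lemma 3.1, with probability at least $1-1/n$, every string over $V$ has $P(E_\sigma)\le6|\sigma|L/n$. Assume that this holds.

Let $v$ be any distribution on $V$, and let $q(z)$ be the smaller of $v\{g:g(z)=1\}$ and $v\{g:g(z)=-1\}$. If $q(z)\ge1/k$, then a string of $2k$ independent draws from $v$ has $z\in E_\sigma$ with probability at least $(1-1/e)^2>1/3$. Hence $P\{q\ge1/k\}\le36kL/n$ for every positive integer $k$. Integrating gives
$$\int q\,dP\le\frac{1+72L\ln n}n .$$
The left side is the average loss of the $v$-weighted majority vote when $t$ has law $v$. By the minimax theorem, some random $F$ achieves the same bound for every $t\in V$. The learner can find it from $P$ and $V$. □

We now return to real-valued functions.

**Theorem 3.9.** *If $\alpha>\eta+2\gamma$, then $m_{\mathscr H}(\eta,\alpha,\epsilon)=\tilde O((d/\epsilon)^{7/4})$. If in addition the learner is told $P$, then $\tilde O(d/\epsilon)$ examples suffice.*

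**Proof.** Take $2n$ examples. Construct $\mathscr G$ and $g^*$ from the first $n$ points, and let $B=\{|g^*-t|>\beta\}$. Denote the remaining examples by $(x_i,y_i)$, $1\le i\le n$. By Lemma 3.1 and a Chernoff bound, there is a $\kappa=\tilde O(d)$ such that, with probability at least $1-2/n$,
$$P(B)\le\kappa/n\qquad\text{and}\qquad|\{i:x_i\in B\}|\le\kappa. \tag{3.6}$$

To accommodate the points in $B$, the learner gives each $x_i$ an independent uniform tag $z_i\in\{1,\dots,n\}$. Fix $r\in R$ and put $a=\eta+\beta+\tau$. For $g\in\mathscr G$ and a set $T$ of at most $\kappa$ tags, let $\phi_{g,T}(x,z)$ be $0$ if $z\in T$, and $[g]_{r,a}(x)$ otherwise. These functions define a clash game with $L=\tilde O(d)$.

Let $V$ consist of the $\phi_{g,T}$ for which $|g(x_i)-y_i|\le\eta+\beta$ whenever $z_i\notin T$. A member of $V$ that is nonzero at $(x_i,z_i)$ has the sign of $y_i-r$ there, so no two members clash on the sample. Under (3.6), $V$ contains $\phi_{g^*,T^*}$, where $T^*=\{z_i:x_i\in B\}$, and we regard this as the target of the game. When (3.6) fails we charge an error of $1$ and, for the analysis, substitute any legal move of the adversary.

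Let $F_r$ be the output of the game's learner, evaluated at a fresh uniform tag, and combine the $F_r$ into $f$. The fresh tag lies in $T^*$ with probability at most $\kappa/n$. By (3.1),
$$|f-t|\le a+\tau+\beta=\eta+2\gamma+4\tau$$
outside a set whose expected measure is at most $\tilde O(d/n)$ plus the sum of the expected losses in the $1/\tau$ games. Now apply Lemma 3.7 or Lemma 3.8. □

Our last algorithm adapts the weight update of [10].

**Theorem 3.10.** *If $\alpha>\eta+\gamma$, then $\tilde O(d/\epsilon)$ examples suffice against sequential adversaries.*

**Proof.** Define $\mathscr G$, $g^*$ and $B$ as in the previous proof. Give each $g\in\mathscr G$ the weight $w(g)=1$, and process the last $n$ examples in order. Before the $i$th, define $f_i(z)$ to be a median of the measure that places mass $w(g)$ at each of $g(z)-\eta$ and $g(z)+\eta$, for all $g$. With all functions evaluated at $x_i$, the median property says that
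$$w\{g>f_i+\eta\}\le w\{g\le f_i-\eta\},\qquad w\{g<f_i-\eta\}\le w\{g\ge f_i+\eta\}.$$
If $y_i>f_i+\beta$, multiply the weights on the left of the first inequality by $3/2$ and those on its right by $1/2$. If $y_i<f_i-\beta$, do the same with the second inequality. The total weight never increases.

Suppose that $x_i\notin B$. Then $|g^*-y_i|\le\eta+\beta$, so the weight of $g^*$ is not halved. If also $t>f_i+\eta+\beta$, then $y_i>f_i+\beta$ and $g^*>f_i+\eta$, so that weight is multiplied by $3/2$. The same holds if $t<f_i-\eta-\beta$.

Let $\mu$ count the indices with $|f_i(x_i)-t(x_i)|>\eta+\beta$, and let $b$ count those with $x_i\in B$. Then $(3/2)^{\mu-b}2^{-b}\le|\mathscr G|$, so $\mathbb E\mu\le3(\ln|\mathscr G|+\mathbb Eb)=\tilde O(d)$. The adversary is sequential, so $f_i$ is independent of $x_i$. Returning $f_i$ for a uniformly random $i$ therefore gives expected error $\mathbb E\mu/n$ at accuracy $\eta+\beta$. □

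## 4. The lower bounds

In each proof we choose the target, and sometimes $P$, at random, and bound the average expected error from below. We may then assume that the learner is deterministic. The first bound uses quantized labels, following an idea of [6].

**Theorem 4.1.** *Suppose that $1/\tau$ is an integer, $\tau\le\eta$, and $\mathrm{fat}_{\mathscr H}(\eta-\tau,\alpha+\tau)\ge d$. Then, for $\epsilon<1/16$,*
$$m_{\mathscr H}(\eta,\alpha,\epsilon)\ge\frac{d/8-1}{\ln(1+1/\tau)} .$$

**Proof.** Let $(z_1,\dots,z_d)$ be $(\eta-\tau,\alpha+\tau)$-shattered with witness $\mathbf r$, and let $P$ be the law of $z_i$ for a uniform index $i$. Choose $\mathbf b$ uniformly, take the corresponding pair $h,h'$, and let $t$ be one of the two with equal probability. Label each point by $(h+h')/2$, rounded to the nearest multiple of $\tau$. These labels are legal for either target.

Let $\hat b_i=1$ if $f(z_i)\ge r_i$, and $\hat b_i=0$ otherwise. If $\hat b_i\ne b_i$, then $f(z_i)$ is more than $\alpha$ from $h(z_i)$ or from $h'(z_i)$.

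Given the sample points, there are at most $(1+1/\tau)^m$ possible vectors $\hat{\mathbf b}$. By Hoeffding's inequality, each is within Hamming distance $d/4$ of $\mathbf b$ with probability at most $e^{-d/8}$. If $m$ is below the stated bound, then $\hat{\mathbf b}$ and $\mathbf b$ differ in more than $d/4$ places with probability at least $1/2$. The expected error is then at least $1/16$. □

Theorem 2.1 follows from Theorems 3.4 and 4.1 on taking $\tau$ small enough.

One family of classes gives all three thresholds of Theorem 2.2.

**Definition.** Let $X=\{1,\dots,d\}\times\mathbb N^3$. We call the four coordinates of a point its *sheet*, *row*, *column* and *serial number*. A *line* is a row or a column of one sheet. For $c>0$ and $\lambda\ge0$ with $c+\lambda\le1/2$, a member of $\mathscr H_d(c,\lambda)$ is specified by one line in each sheet and a function $\sigma:X\to\{-1,1\}$. It equals
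$$\tfrac12+\lambda\sigma+g,$$
where $g$ is $c$ on the chosen rows, $-c$ on the chosen columns and $0$ elsewhere.

**Lemma 4.2.** *If $\gamma>\lambda$, then $\mathscr H_d(c,\lambda)$ has fat-shattering dimension at most $d$ at scale $\gamma$.*

**Proof.** Otherwise two points $z_1,z_2$ of one sheet are $\gamma$-shattered. The functions $g$ then realize all four patterns of strict inequalities at these points, relative to some thresholds $r_1,r_2$.

Say that $g$ is *active* at $z_i$ if $g(z_i)>r_i\ge0$ or $g(z_i)<r_i<0$. This forces the chosen line to be the row of $z_i$ if $r_i\ge0$, and its column if $r_i<0$. Some $g$ is active at both points, so the two points force the same line. Every $g$ that is active at $z_1$ is then active at $z_2$, and one pattern is missing. □

**Theorem 4.3.** *Suppose that $0\le\lambda\le\eta$ and $0<2\eta+\lambda\le1/2$. Let $N$ and $k$ be positive integers. At noise level $\eta$, every learner has worst-case expected error at least*

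(1) *$1/8$ on $\mathscr H_d(\eta,\lambda)$, if $\alpha<\eta+\lambda$;*

(2) *$1/(64N)$ on $\mathscr H_d(\eta+\lambda,\lambda)$, if $\alpha<\eta+2\lambda$ and $m\le dN^2/2$;*

(3) *$1/(256k^2)$ on $\mathscr H_d(2\eta,\lambda)$, if $\alpha<2\eta+\lambda$ and $m\le2dk^3$.*

*Parts (1) and (2) hold even if the learner is told $P$, and part (1) holds for sequential adversaries.*

**Proof.** Call a point *seen* if it occurs in the sample.

(1) Let $P$ be uniform on $2m$ points that differ only in serial number. The target uses their row or their column with equal probability, and has independent fair signs. The labels are $\frac12+\lambda\sigma$. At an unseen point, each of the values $\frac12\pm(\eta+\lambda)$ has conditional probability $1/4$, and no prediction is within $\alpha$ of both. At least half the points are unseen.

(2) Let $P$ be uniform on the $dN^2$ points with row and column at most $N$ and serial number $1$. Condition on the sample. The following is done independently in each sheet.

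The target line is uniform among the $2N$ lines. The signs are independent, and are fair off that line. A point on the line is *extreme* with probability $1/4$, where extreme means $\sigma=1$ for a row and $\sigma=-1$ for a column.

The adversary builds a set $I$ of rows and a set $J$ of columns. It includes the target line, and includes each parallel line with probability $1/2$. A line that crosses the target line is included with probability $1/2$ if the crossing point is unseen, $2/3$ if it is seen and not extreme, and $0$ if it is seen and extreme. These choices are independent. A seen point receives the label
$$\begin{cases}\frac12+\eta+\lambda&\text{if it lies in }I\times J^c\text{ and }\sigma=1,\\[2pt] \frac12-\eta-\lambda&\text{if it lies in }I^c\times J\text{ and }\sigma=-1,\\[2pt] \frac12&\text{otherwise.}\end{cases}$$
The noise has size $\lambda$ at extreme points, $\eta$ at the other points of the target line, and $\eta$ or $\lambda$ off that line. So the labels are legal.

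Given the target line, each other line is included independently with probability $1/2$, since $\frac34\cdot\frac23=\frac12$. Given also $I$ and $J$, the signs at the seen points of $(I\times J^c)\cup(I^c\times J)$ are independent and fair. Indeed, such a point on the target line is extreme with probability $(1/4)/(1/2)$.

It follows that any outcome of $I$, $J$ and the labels has the same probability under every target line in $I\cup J$. Even if $I$ and $J$ are revealed, each of these lines has conditional probability at least $1/(2N)$.

At an unseen point of $I\times J$, each of the values $\frac12\pm(\eta+2\lambda)$ therefore has conditional probability at least $1/(8N)$. At least half the points are unseen, and each lies in $I\times J$ with probability at least $1/4$. This gives the bound.

(3) Here we put $N=4k^2$ and $n=4k^3$. In each sheet choose $2n$ *atoms*, with serial numbers $1,\dots,2n$ and with rows and columns independent and uniform in $\{1,\dots,N\}$. Let $P$ be uniform on all the atoms. The target line of each sheet is uniform among its first $N$ rows and first $N$ columns, and all signs are independent and fair.

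Condition on the sheets and serial numbers of the sample points. The sheets are then independent, and at least half of them contain at most $n$ sample points. The adversary gives exact labels in the other sheets. Consider a sheet with at most $n$ sample points, and call its first $n$ unseen atoms *spare*.

Let $\Omega$ be the event that at least $k$ spare atoms lie on the target line. Their number is binomial with the integer mean $k$, so $\Pr(\Omega)\ge1/2$. This probability is the same for every target line.

On $\Omega$, the adversary forms a list $I=(i_1,\dots,i_k)$ of rows and a list $J=(j_1,\dots,j_k)$ of columns. If the target line is a row, it is put at a uniformly random position of $I$, and the other entries of $I$ are independent and uniform. The adversary then picks a uniformly random sequence of $k$ distinct spare atoms on that row, and $J$ lists their columns. If the target line is a column, the roles are exchanged.

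Call a listed line *clean* if it contains no seen atom of $I\times J$. If $\Omega$ holds and the target line is clean, the adversary uses the labels
$$\tfrac12+\lambda\sigma+\eta\ \text{ on clean rows},\qquad \tfrac12+\lambda\sigma-\eta\ \text{ on clean columns},\qquad \tfrac12+\lambda\sigma\ \text{ elsewhere}.$$
No seen atom lies on both a clean row and a clean column, and every label is within $\eta$ of the target. In all other cases the adversary gives exact labels.

Fix $a,b\le k$ and compare two situations, both conditioned on $\Omega$. In the first, the target is the row at position $a$, and $z$ is the $b$th atom picked. In the second, the target is the column at position $b$, and $z$ is the $a$th atom picked.

The seen atoms with their signs, the two lists, $z$ and $\sigma(z)$ have the same joint law in both situations. In each, the list entries are independent and uniform, and independent of the seen atoms. The point $z$ has row $i_a$, column $j_b$, an independent uniform spare serial number and an independent fair sign. We couple the two situations so that all of these, and the other sheets, coincide.

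With probability at least $1-2nk/N^2=1/2$, both $i_a$ and $j_b$ are clean. The learner then sees the same data in both situations, and $f(z)$ is independent of $\sigma(z)$. If $f(z)\le1/2$, it errs in the first situation whenever $\sigma(z)=1$. Otherwise it errs in the second whenever $\sigma(z)=-1$. So the two probabilities of error at $z$ sum to at least $1/4$.

Each of the $2k$ choices of direction and position occurs together with $\Omega$ with the same probability, which is at least $1/(4k)$. The picked atoms are distinct, so the expected number of atoms of this sheet on which $f$ errs is at least
$$k^2\cdot\frac1{4k}\cdot\frac14=\frac k{16}.$$
There are at least $d/2$ such sheets, and each atom has mass $1/(2nd)$. The expected error is at least $k/(64n)=1/(256k^2)$. □

**Proof of Theorems 2.2 and 2.3.** The upper bounds are Theorems 3.6, 3.9 and 3.10. For the lower bounds $\infty$, $d/\epsilon^2$ and $d/\epsilon^{3/2}$, apply Lemma 4.2 and Theorem 4.3 with $\lambda$ slightly below $\gamma$, with $N$ of order $1/\epsilon$, and with $k$ of order $\epsilon^{-1/2}$.

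The bound $\Omega(d/\epsilon)$ is classical [9], and it holds without noise and with $P$ known. Take all $\{0,1\}$-valued functions on $\{0,\dots,d\}$ that vanish at $0$. For $m\ge d$, give each of $1,\dots,d$ the mass $1/(2m)$. Each is unseen with probability at least $1/2$, so a uniformly random target forces expected error at least $d/(8m)$. □

## 5. Discussion

Table 1 summarizes the bounds.

| Accuracy | Malicious noise | $P$ known | Sequential adversary |
|---|---|---|---|
| $\alpha<\eta+\gamma$ | $\infty$ | $\infty$ | $\infty$ |
| $\eta+\gamma<\alpha<\eta+2\gamma$ | $d/\epsilon^2$ | $d/\epsilon^2$ | $d/\epsilon$ |
| $\eta+2\gamma<\alpha<2\eta+\gamma$ | between $d/\epsilon^{3/2}$ and $(d/\epsilon)^{7/4}$ | $d/\epsilon$ | $d/\epsilon$ |
| $2\eta+\gamma<\alpha<1/2$ | $d/\epsilon$ | $d/\epsilon$ | $d/\epsilon$ |

*Table 1. Worst-case sample length when $\mathrm{fat}_{\mathscr H}(\gamma)\le d$, up to logarithmic factors.*

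For the classes studied in [4], whose fat-shattering function is finite at every scale, $\gamma$ may be taken as small as we please. Every accuracy above $\eta$ is then attainable from $\tilde O(\epsilon^{-7/4})$ examples. On the other hand, $\mathscr H_1(2\eta,0)$ has pseudo-dimension one and requires $\Omega(\epsilon^{-3/2})$ examples for every accuracy below $2\eta$. The factor 2 of Anthony and Bartlett is therefore the best that any algorithm can guarantee at the rate $\tilde O(1/\epsilon)$.

The same obstruction occurs in linear regression. Map the point with row $i$, column $j$ and serial number $l$ to $(e_i-e'_j+e''_l)/\sqrt3$, where all these vectors are orthonormal. For $\eta\le1/7$, this embeds $\mathscr H_1(2\eta,0)$ in the class of functions $\frac12+\langle w,x\rangle$, $\|w\|\le\frac12$, on the unit ball of a Hilbert space.

Directly from the definitions, for $\alpha>\eta$,
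$$\mathrm{fat}_{\mathscr H}(\alpha)\le\mathrm{fat}_{\mathscr H}(\eta,\alpha)\le\mathrm{fat}_{\mathscr H}(\alpha-\eta).$$
So Theorem 2.1 recovers the characterization of learning with malicious noise in [4]. At a fixed noise level, however, the scales at which the ordinary dimension is finite do not decide learnability. The classes $\{\frac12+\lambda\sigma\}$ and $\mathscr H_1(\eta,\lambda)$ both have finite dimension exactly at the scales above $\lambda$. The first can be learned to accuracy $\lambda$, whereas the second cannot be learned to any accuracy below $\eta+\lambda$.

Two quantitative questions remain. The first is the exact exponent in Theorem 2.2(3), which we have confined to $[3/2,7/4]$. The second is the correct dependence on $\epsilon$ in Theorem 3.4. We have also made no attempt to find computationally efficient learners.
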